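\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}

\newcommand{\proba}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\bF}{\overline F}
\newcommand{\bt}{\bar\theta}
\DeclareMathOperator{\logit}{logit}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{pro}{Proposition}
\newtheorem{lem}{Lemma}
\providecommand{\keywords}[1]{\textbf{\textit{Keywords --}} #1}

\title{Finite-sample Darling--Erd\H{o}s bounds for continuity-corrected\\ empirical relative entropy of finite Markov chains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Change-point tests and monitoring procedures based on relative entropy use its maximum over time. After a continuity correction, we bound the distribution of this maximum for every finite time-homogeneous Markov chain, every initial law and every sample size $n$, with no mixing assumption. If the chain has $d$ free transition probabilities, twice the corrected two-sample log-likelihood ratio reaches $x$ at some split of the sample with probability at most $e^{-x/2}+d\log(n)\,\proba(\chi^2_{d+2}\geq x)$. In the one-sample case the factor $d$ becomes $d/2$, and the bound extends to increasing boundaries on an infinite horizon. These factors are optimal: for a fixed stationary, irreducible and aperiodic chain, the tests of nominal level $\alpha$ have limiting size $1-e^{-\alpha}$. A one-sample bound without correction shows that a $\log\log n$ penalty consistently estimates the order of a stationary ergodic Markov chain, with no upper bound on the order.
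\end{abstract}

\keywords{change-point detection, concentration inequalities, Darling--Erd\H{o}s theorem, Kullback-Leibler divergence, Markov chains}

\section{Introduction}

A test of divergence based on relative entropy needs a threshold, and therefore some control of the null distribution of the statistic. For independent categorical data, concentration inequalities provide such a control at a fixed sample size~\cite{MJT,Agrawal,GR}. Garcin and Perot~\cite{GP} have added Berry-Esseen bounds and two-sample versions, with change-point detection as a motivation. Two features of this application lie outside these results. The date of the change is unknown, so the statistic is a maximum over all the splits of the sample. The observations also form a time series, so they are usually dependent.

The null distribution of the maximum is mostly known through limit theorems of Darling--Erd\H{o}s type~\cite{DE,Horvath,HS,CH} and through Brownian approximations~\cite{MS}. These do not guarantee the level of a test in a finite sample, where some transitions may be rare and the process may be far from equilibrium. Exact recursions exist for independent binomial data~\cite{Worsley}, while tests for Markov chains are calibrated by bootstrap or by conditional simulation~\cite{Polansky,BM}. In the one-sample case, martingale methods~\cite{RS} give explicit bounds that apply to Markov chains~\cite{GL,KK}, but their thresholds contain a term $\log\log n$ for each state, whereas the limit theorem contains only one. Guarantees free of mixing have recently been obtained for the different problem of estimating the transition matrix~\cite{MA}.

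We show that the Darling--Erd\H{o}s approximation has a finite-sample counterpart, with the same leading constant, which holds for all finite time-homogeneous Markov chains. Let $\widetilde\Lambda^\flat_{t,n}$ be the two-sample relative entropy of the transitions before and after time $t$, measured against the pooled estimate and corrected as in Section~\ref{sec:stat}. For a chain with $d$ free parameters, we prove that
\begin{equation}\label{eq:main}
\proba\Big(\max_{t\leq n}2\widetilde\Lambda^\flat_{t,n}\geq x\Big)\leq e^{-x/2}+d\log(n)\,\proba\big(\chi^2_{d+2}\geq x\big).
\end{equation}
Neither the statistic nor the bound involves the transition probabilities. The chain may be periodic, reducible or arbitrarily slow. To our knowledge, inequality~\eqref{eq:main} is new even for independent Bernoulli observations. It is also nearly attained: for a fixed stationary, irreducible and aperiodic chain, the test of nominal level $5\%$ has limiting size $4.88\%$. We obtain a similar result for one sample, which gives confidence sequences for the transition matrix.

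The proof has two steps. The exponential of the corrected statistic is a supermartingale up to a small drift, which we bound with its exact leading constant. We then sum this drift over the successive visits to each state, instead of over calendar time. At each such visit, the counts have the same law as those of a walk driven by only $d$ Gaussian variables, which is why no mixing assumption is needed.

Section~\ref{sec:stat} defines the statistics. Section~\ref{sec:finite} contains the one- and two-sample bounds. Section~\ref{sec:asym} establishes their optimality and treats the uncorrected statistic, with an application to order estimation. Section~\ref{sec:conc} discusses what remains open.

\section{The statistic: empirical relative entropy along a Markov chain}\label{sec:stat}

We consider a finite directed graph, in which loops and parallel edges are allowed. The state $i$ has $k_i\geq1$ outgoing edges, numbered in advance, and the chain leaves $i$ by its $j$-th edge with probability $p_{i,j}$. The law of the initial state is arbitrary. We observe the successive edges $X_1,\dots,X_n$. The number of free parameters is
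$$d=\sum_i(k_i-1),$$
and we assume that $d\geq1$. One state with $k$ loops gives the independent observations of~\cite{GP}, with $d=k-1$. A chain of order $r$ on $k$ letters has $d=k^r(k-1)$. In the one-sample case, edges of probability zero are deleted from the graph. In the two-sample case they may be kept.

Let $N_{i,j}(t)$ be the number of times the $j$-th edge of $i$ occurs among $X_1,\dots,X_t$, and let $N_i(t)=\sum_jN_{i,j}(t)$. We write $\widehat{\mathbf p}_i(t)$ and $\widehat{\mathbf q}_i(t)$ for the empirical distributions of the edges leaving $i$ in $X_1,\dots,X_t$ and in $X_{t+1},\dots,X_n$. The one- and two-sample empirical relative entropies are the log-likelihood ratios
\begin{align*}
\Lambda_t&=\sum_iN_i(t)\,\KL\big(\widehat{\mathbf p}_i(t)\Vert\mathbf p_i\big),\\
\widetilde\Lambda_{t,n}&=\sum_i\Big[N_i(t)\,\KL\big(\widehat{\mathbf p}_i(t)\Vert\widehat{\mathbf p}_i(n)\big)+\big(N_i(n)-N_i(t)\big)\,\KL\big(\widehat{\mathbf q}_i(t)\Vert\widehat{\mathbf p}_i(n)\big)\Big],
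\end{align*}
where empty samples contribute zero. With one state, $\widetilde\Lambda_{t,n}$ has the same quadratic approximation as the statistic $\frac{t(n-t)}n\KL(\widehat{\mathbf p}\Vert\widehat{\mathbf q})$ of~\cite{GP}, but it is always finite.

We decompose each transition into binary questions. For $1\leq j<k_i$, the \emph{question} $v=(i,j)$ is asked whenever the chain leaves $i$ by an edge of number at least $j$. The answer is 1 if this number is $j$, and 0 otherwise. There are $d$ questions. The number of answers to $v$ up to time $t$, the number of ones among them, and the probability of a one are
$$m_v(t)=\sum_{l\geq j}N_{i,l}(t),\qquad a_v(t)=N_{i,j}(t),\qquad\theta_v=\frac{p_{i,j}}{\sum_{l\geq j}p_{i,l}},$$
with $0/0=0$. For $\theta\in(0,1)$, $\bt=1-\theta$ and $-m\theta\leq u\leq m\bt$, let
$$K^\theta_m(u)=(m\theta+u)\log\frac{m\theta+u}{m\theta}+(m\bt-u)\log\frac{m\bt-u}{m\bt},$$
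with $K_0^\theta(0)=0$. For $m\geq1$, this function and its derivative vanish at 0, and
\begin{equation}\label{eq:second}
(K_m^\theta)''(u)=\frac{m}{(m\theta+u)(m\bt-u)}.
\end{equation}
The chain rule for relative entropy gives $\Lambda_t=\sum_vK^{\theta_v}_{m_v(t)}\big(a_v(t)-m_v(t)\theta_v\big)$.

The continuity correction moves each count by at most one unit toward its expectation. Writing $u^\flat=\operatorname{sign}(u)\max(|u|-1,0)$, we define
$$\Lambda^\flat_t=\sum_vK^{\theta_v}_{m_v(t)}\Big(\big(a_v(t)-m_v(t)\theta_v\big)^\flat\Big).$$
In the two-sample case, we also discard the last answer to each question in the whole sample. Let $M_v=\max(m_v(n)-1,0)$ be the number of remaining answers to $v$, and $\widehat\theta_v$ the proportion of ones among them. Let $\mathcal V$ be the set of questions whose remaining answers contain both a zero and a one. With $u_v(t)=a_v(t)-m_v(t)\widehat\theta_v$, we define
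$$\widetilde\Lambda^\flat_{t,n}=\sum_{v\in\mathcal V:\ m_v(t)<M_v}\Big[K^{\widehat\theta_v}_{m_v(t)}\big(u_v(t)^\flat\big)+K^{\widehat\theta_v}_{M_v-m_v(t)}\big(-u_v(t)^\flat\big)\Big].$$
Without these two modifications, the sum would equal $\widetilde\Lambda_{t,n}$. Throughout, $\bF_d(x)=\proba(\chi^2_d\geq x)$.

\section{Finite-sample distribution of the maximal empirical relative entropy}\label{sec:finite}

We start with known transition probabilities. The proof goes through a general maximal inequality, which we then apply to the two-sample problem.

\subsection{One-sample case}

The difficulty is that the sample sizes $m_v(t)$ depend on the answers. Suppose that an experimenter could choose which question to ask next. By the Darling--Erd\H{o}s theorem, with probability tending to one, repeating the first question at most $n/d$ times would bring its term above $(1-\epsilon)\log\log n$. Stopping there and doing the same with the other questions would produce a total of $(1-\epsilon)d\log\log n$. Any inequality that is valid under adaptive sampling, such as those of~\cite{KK}, must pay this price. Theorem~\ref{thm:one} shows that a time-homogeneous chain cannot behave in this way, however it is tuned to $n$.

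\begin{thm}\label{thm:one}
Consider a finite time-homogeneous Markov chain with $d$ free parameters and any initial law. For $0<x_1\leq x_2\leq\cdots$ and $1\leq n\leq\infty$,
\begin{equation}\label{eq:curved}
\boxed{\proba\big(2\Lambda^\flat_t\geq x_t\text{ for some }t\leq n\big)\leq e^{-x_1/2}+d\sum_{t=2}^n\frac{\bF_{d+2}(x_t)}{2t-1}}.
\end{equation}
In particular, for $x>0$ and finite $n$,
\begin{equation}\label{eq:one}
\proba\Big(\max_{t\leq n}2\Lambda^\flat_t\geq x\Big)\leq e^{-x/2}+\frac d2\log(n)\,\bF_{d+2}(x).
\end{equation}
\end{thm}

The series in~\eqref{eq:curved} converges if and only if $\sum_tx_t^{d/2}e^{-x_t/2}/t<\infty$. This is Kolmogorov's test for the upper functions of $\Vert B_t\Vert^2/t$, where $B$ is a Brownian motion in $\mathbb R^d$~\cite{IM}. Every nondecreasing boundary that is admissible for Brownian motion thus yields, after adding a constant, a confidence sequence that is valid for all chains with $d$ parameters.

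\subsection{Proof of Theorem~\ref{thm:one}}\label{sec:proofone}

We generate the chain from answers drawn in advance, as in~\cite{Billingsley}. Attach an infinite binary sequence $\xi_{v,1},\xi_{v,2},\dots$, called a \emph{stack}, to each vertex $v=(i,j)$, $1\leq j\leq k_i$. The stack of $(i,k_i)$ contains only ones. A walk starts at $(i_0,1)$, where $i_0$ is fixed. At each \emph{step}, it reads the next unread bit at its position $(i,j)$. After a zero it moves to $(i,j+1)$. After a one it moves to $(i',1)$, where $i'$ is the head of the $j$-th edge of $i$, and this completes a \emph{transition}. Each vertex is read at most once per transition.

Let $S_v(m)=\xi_{v,1}+\dots+\xi_{v,m}$, so that $a_v(t)=S_v(m_v(t))$. Independent Bernoulli$(\theta_v)$ bits give the Markov chain started at $i_0$. We shall also use other laws.

Let $\tau$ be the number of steps needed to complete $n$ transitions. Let $\tau_{w,m}$ be the minimum of $\tau$ and of the time of the $(m+1)$-th visit to the vertex $w$, the initial position counting as a visit. The \emph{summary} of the walk at a given time lists, for each $v$, the number $m_v$ of bits read, their sum $a_v$, and the last of them $\eta_v$ if $m_v\geq1$. The next lemma is the classical last-exit argument behind the BEST theorem and Whittle's formula~\cite{AB,Whittle}; see also~\cite[Corollary 4]{FL}.

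\begin{lem}\label{lem:stack}
Let $\sigma$ be $\tau$ or one of the $\tau_{w,m}$. Suppose that some stacks produce the summary $(m_v,a_v,\eta_v)_v$ at time $\sigma$. Then the stacks producing this summary at time $\sigma$ are exactly those such that $S_v(m_v)=a_v$ and $\xi_{v,m_v}=\eta_v$ for every $v$ with $m_v\geq1$.
\end{lem}

\begin{proof}
The condition is clearly necessary. Conversely, fix a reference walk with this summary and let $z$ be its endpoint. Take other stacks satisfying the condition, and run their walk until it first stands at a vertex $v$ where $m_v$ bits have already been read. It has used each edge at most as often as the reference walk. It has visited $v$ exactly $m_v+1$ times, while the reference walk visits $v$ only $m_v$ times if $v\neq z$. Hence it also ends at $z$.

Call $v$ deficient if the new walk has read fewer than $m_v$ bits there. Since the endpoints agree, this is equivalent to having fewer visits than in the reference walk. The vertex $z$ is not deficient. If $v$ is deficient, its $m_v$-th bit is unread. The edge by which the reference walk last leaves $v$ has then been used less often, so its head is deficient too. Following these last-exit edges leads to $z$, because the times of last visit increase along them. This is a contradiction, so the two walks have the same summary.

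It remains to check that the new walk does not meet the stopping rule earlier. If the summary contains $n$ ones, then $z$ has the form $(i,1)$, so the last bit of the new walk is a one. If $\sigma=\tau_{w,m}$ and the reference walk visits $w$ a total of $m+1$ times, then $z=w$, so the last of these visits occurs at the end of the new walk. Neither count can therefore reach its limit before the end.
\end{proof}

Suppose now that the stacks are independent, with arbitrary laws. Let $F_{v,m}$ be the distribution function of $S_v(m)$, and let the $U_v$ be independent and uniform on $(0,1)$. We apply the quantile transform with the same uniform variable for all $m$:
$$S_v^*(m)=\min\{a:F_{v,m}(a)\geq U_v\}.$$

\begin{pro}\label{pro:max}
Let the stacks be independent and let $V$ be a set of questions. Let $g_v\geq0$ and $h\geq0$ be functions, with $g_v(0,0)=0$, and let $\varepsilon_{v,m}\geq0$. Assume that, almost surely, for all $v\in V$ and $m\geq0$,
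\begin{enumerate}
\item[(i)] $\E\big[e^{g_v(m+1,S_v(m+1))}\mid\xi_{v,1},\dots,\xi_{v,m}\big]\leq(1+\varepsilon_{v,m})\,e^{g_v(m,S_v(m))}$;
\item[(ii)] $g_v(m,S_v^*(m))\leq h(U_v)$.
\end{enumerate}
Put $\omega(y)=\E\min\big(1,\exp(\sum_{v\in V}h(U_v)-y)\big)$. Then, for $0<y_1\leq\dots\leq y_n$,
$$\proba\Big(\sum_{v\in V}g_v(m_v(t),a_v(t))\geq y_t\text{ for some }t\leq n\Big)\leq e^{-y_1}+\sum_{v\in V}\sum_{m=0}^{n-1}\varepsilon_{v,m}\,\omega(y_{m+1}).$$
\end{pro}

\begin{proof}
Since $F_{v,m}(a-1)\leq F_{v,m+1}(a)\leq F_{v,m}(a)$, the increments of $S^*_v$ belong to $\{0,1\}$ and form a stack. For any stack,
$$\proba\big(S_v(m)=a,\ \xi_{v,m}=1\big)=F_{v,m-1}(a-1)-F_{v,m}(a-1).$$
The law of the pair $(S_v(m),\xi_{v,m})$ is thus determined by the one-dimensional marginals, and is the same for $S_v$ and $S_v^*$. By Lemma~\ref{lem:stack} and independence, the summary at time $\tau_{w,m}$ has the same law under the two families of stacks. Let $G_s$ be the value of $\sum_{v\in V}g_v(m_v,a_v)$ after $s$ steps. Under the starred stacks it never exceeds $\sum_{v\in V}h(U_v)$. Hence, under the original stacks,
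\begin{equation}\label{eq:visit}
\E\min\big(1,e^{G_{\tau_{w,m}}-y}\big)\leq\omega(y)\qquad\text{for all }w,m,y.
\end{equation}

Let $t(s)$ be the index of the transition containing step $s$, with $t(0)=1$. For $s\leq\tau$, put $W_s=\min(1,e^{G_s-y_{t(s)}})$. Condition on the first $s<\tau$ steps, and suppose that the walk stands at $w$, where $m$ bits have been read. Then $s=\tau_{w,m}$, and $t(s+1)$ is known and at least $\max(t(s),m+1)$. The conditioning fixes a prefix of each stack, so (i) applies to the next bit. By concavity of $\min(1,\cdot)$,
\begin{align*}
\E[W_{s+1}\mid\text{first $s$ steps}]&\leq(1+\varepsilon_{w,m})\min\big(1,e^{G_s-y_{t(s+1)}}\big)\\
&\leq W_s+\varepsilon_{w,m}\min\big(1,e^{G_{\tau_{w,m}}-y_{m+1}}\big),
\end{align*}
where $\varepsilon_{w,m}=0$ for $w\notin V$. Sum this inequality up to the bounded stopping time $\nu=\min(\tau,\inf\{s:W_s=1\})$. Each pair $(w,m)$ occurs at most once, and $m<n$. By~\eqref{eq:visit}, $\E W_\nu$ is at most the announced bound. Finally, $W_\nu=1$ on the event under study.
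\end{proof}

When $\sum_{v\in V}2h(U_v)$ follows the $\chi^2_d$ distribution, we have
\begin{equation}\label{eq:omega}
\omega(x/2)=\bF_d(x)+\frac{(x/2)^{d/2}e^{-x/2}}{\Gamma(d/2+1)}=\bF_{d+2}(x).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:one}]
Condition on the initial state. We check the assumptions of Proposition~\ref{pro:max} for a Bernoulli$(\theta)$ stack and $g(m,a)=K_m(u^\flat)$, where $u=a-m\theta$ and $K_m=K_m^\theta$.

For real $a,b\geq0$, define
$$e^{\ell(a,b)}=\frac{a^ab^b}{(a+b)^{a+b}\theta^a\bt^{\,b}},\qquad\iota(a)=\exp\int_a^{a+1}\log z\,dz=\frac{(a+1)^{a+1}}{e\,a^a}.$$
Then $K_m(u)=\ell(m\theta+u,m\bt-u)$ and
\begin{equation}\label{eq:ratio}
\theta e^{\ell(a+1,b)-\ell(a,b)}=\frac{\iota(a)}{\iota(a+b)},\qquad\bt e^{\ell(a,b+1)-\ell(a,b)}=\frac{\iota(b)}{\iota(a+b)}.
\end{equation}
The function $\iota(a)/(a+\frac12)=\exp\int_0^{1/2}\log\big(1-z^2/(a+\frac12)^2\big)dz$ is increasing. For $a+b=m$, this gives an inequality familiar in sequential prediction~\cite{TW}:
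\begin{equation}\label{eq:snml}
\frac{\iota(a)+\iota(b)}{\iota(m)}\leq\frac{m+1}{m+1/2}=1+\frac1{2m+1}.
\end{equation}

When the next bit is $\xi$, $e^g$ is multiplied by
$$L_\xi=\exp\big(K_{m+1}((u+\xi-\theta)^\flat)-K_m(u^\flat)\big).$$
Among the points within distance 1 of $u+\xi-\theta$, the closest to 0 is $(u+\xi-\theta)^\flat$. It therefore lies between 0 and $u^\flat+\xi-\theta$, and replacing it by the latter can only increase $K_{m+1}$. Applying~\eqref{eq:ratio} and~\eqref{eq:snml} to the pair $(m\theta+u^\flat,m\bt-u^\flat)$, we get
\begin{equation}\label{eq:forward}
\theta L_1+\bt L_0\leq1+\frac1{2m+1}.
\end{equation}
Thus (i) holds with $\varepsilon_m=1/(2m+1)$ for $m\geq1$. We may take $\varepsilon_0=0$, because $g(1,\cdot)=0$.

For (ii), we use the inequality of Zubkov and Serov~\cite{ZS}: if $S$ is binomial with parameters $(m,\theta)$ and $j$ is an integer with $m\theta<j<m$, then
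$$\proba(S>j)\leq1-\Phi\big(\sqrt{2K_m(j-m\theta)}\big),$$
where $\Phi$ is the standard Gaussian distribution function. Suppose that $S^*(m)=a$. If $u>1$, taking $j=a-1$ gives $1-U<\proba(S(m)\geq a)\leq1-\Phi(\sqrt{2g(m,a)})$. If $u<-1$, exchanging zeros and ones gives $U\leq\proba(S(m)\leq a)\leq1-\Phi(\sqrt{2g(m,a)})$. If $|u|\leq1$, then $g(m,a)=0$. So (ii) holds with $h(U)=\Phi^{-1}(U)^2/2$.

Proposition~\ref{pro:max} and equation~\eqref{eq:omega} give~\eqref{eq:curved} for finite $n$, and the case $n=\infty$ follows by monotone convergence. Inequality~\eqref{eq:one} results from $\frac1{2m+1}\leq\frac12\log\frac{m+1}m$.
\end{proof}

\subsection{Two-sample case}

The transition probabilities are now unknown, and the null hypothesis only states that they are constant in time. We eliminate them by conditioning on the $\sigma$-field $\mathcal G$ generated by the initial state, the final counts $N_{i,j}(n)$ and the discarded answers.

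\begin{thm}\label{thm:two}
Consider a finite time-homogeneous Markov chain with $d$ free parameters and any initial law. For $n\geq1$ and $x>0$,
\begin{equation}\label{eq:two}
\boxed{\proba\Big(\max_{t\leq n}2\widetilde\Lambda^\flat_{t,n}\geq x\ \Big|\ \mathcal G\Big)\leq e^{-x/2}+\Big(\sum_{v\in\mathcal V}\log M_v\Big)\bF_{|\mathcal V|+2}(x)}.
\end{equation}
In particular, inequality~\eqref{eq:main} holds.
\end{thm}

The proof is in Appendix~\ref{app:two}. Given $\mathcal G$, the stacks are independent and are sampled without replacement. The correction then plays a second role. Besides allowing a comparison with Gaussian tails, it cancels the additional drift created by small counts in the second sample.

The right-hand side of~\eqref{eq:two} is observable. Evaluated at the observed maximum and truncated at 1, it is a valid $p$-value for the absence of a change-point. By the chi-squared tail bound of~\cite{LM}, a test of level at most $\alpha$ is also given by the threshold
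$$x=d+2+2\sqrt{(d+2)\lambda}+2\lambda,\qquad\lambda=\log\frac{1+d\log n}\alpha,$$
which is of order $d+\log\log n$ for fixed $\alpha$. Solving~\eqref{eq:main} directly is more accurate. For a two-state chain, where $d=2$, the thresholds at level $5\%$ are $14.8$, $16.3$ and $17.2$, rounded upward, for $n=10^2$, $10^4$ and $10^6$.

The conditional form also covers independent, identically distributed real observations that are discretized by their pooled empirical quantiles. Given the order statistics, the labels are in uniformly random order, which is their conditional law in the one-state model given the counts.

\section{Asymptotic distribution and concentration inequalities}\label{sec:asym}

\subsection{Optimality of the bounds}

Although the bounds hold for all chains, they lose very little for a fixed ergodic one.

\begin{thm}\label{thm:sharp}
Fix a stationary, irreducible and aperiodic chain, all of whose edges have positive probability, and fix $\alpha\in(0,1)$. Let $x_n$ and $\widetilde x_n$ be the values of $x$ for which the right-hand sides of~\eqref{eq:one} and~\eqref{eq:main}, respectively, equal $\alpha$. Then
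$$\boxed{\lim_{n\to\infty}\proba\Big(\max_{t\leq n}2\Lambda^\flat_t\geq x_n\Big)=\lim_{n\to\infty}\proba\Big(\max_{t\leq n}2\widetilde\Lambda^\flat_{t,n}\geq\widetilde x_n\Big)=1-e^{-\alpha}}.$$
\end{thm}

The proof, in Appendix~\ref{app:sharp}, follows the usual route by strong approximation~\cite{CH}. Since $(1-e^{-\alpha})/\alpha\to1$ as $\alpha\to0$, the factors $d/2$ in~\eqref{eq:one} and $d$ in~\eqref{eq:main} cannot be lowered, for any $d$.

\subsection{Concentration without continuity correction}

Inequality~\eqref{eq:one} is false for $\Lambda_t$. For $n=k$ independent uniform observations on $k$ letters, $\Lambda_n/k$ converges in probability to $\E[\Pi\log\Pi]\approx0.573$, where $\Pi$ is Poisson with mean 1, whereas the bound at $x=1.1k$ tends to zero. The uncorrected statistic does satisfy a time-uniform analogue of Agrawal's inequality~\cite{Agrawal}, in which the degrees of freedom are doubled.

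\begin{pro}\label{pro:raw}
For a finite time-homogeneous Markov chain with $d$ free parameters and any initial law, for $n\geq1$ and $y>0$,
$$\proba\Big(\max_{t\leq n}\Lambda_t\geq d\log2+y\Big)\leq\Big(1+d+\frac d2\log n\Big)\bF_{2d+2}(2y).$$
\end{pro}

Since $d$ and $n$ are unrestricted, this bound can be applied to all Markov orders at once. For a sequence $Y_1,\dots,Y_n$ on $k\geq2$ letters, let $\mathcal L_r(n)$ be the maximal log-likelihood of $Y_{r+1},\dots,Y_n$ given $Y_1,\dots,Y_r$ in the model of order $r$. Csisz\'ar and Shields~\cite{CS} proved that the BIC penalty, which grows like $\log n$, is strongly consistent with no upper bound on $r$. Van Handel~\cite{vH} lowered the growth to $\log\log n$, for orders bounded by a multiple of $\log n$. This restriction can be removed.

\begin{pro}\label{pro:order}
Let $(Y_t)$ be a stationary ergodic Markov chain on $k$ letters, of minimal order $r^\star$, and let $c>1/(k-1)$. Almost surely, for all large $n$, $r^\star$ is the only maximizer of $\mathcal L_r(n)-ck^r\log\log n$ over $0\leq r<n$.
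\end{pro}

Both propositions are proved in Appendix~\ref{app:raw}.

\section{Conclusion}\label{sec:conc}

After a continuity correction, the maximal empirical relative entropy of a finite time-homogeneous Markov chain can be calibrated from $n$ and $d$ alone. The resulting monitoring and change-point tests keep their level at every sample size, and are asymptotically close to this level for a fixed stationary, irreducible and aperiodic chain. Our optimality statement concerns fixed $d$. We do not know whether the factor $d$ in~\eqref{eq:main} can be reduced, uniformly over all chains, when $d$ is large and $x-d$ is small compared with $d$. Hidden Markov models also remain outside the method, because Lemma~\ref{lem:stack} requires the states to be observed.

\begin{thebibliography}{99}
\small
\bibitem{AB} T. van Aardenne-Ehrenfest and N. G. de Bruijn. Circuits and trees in oriented linear graphs. \emph{Simon Stevin}, 28:203--217, 1951.
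\bibitem{Agrawal} R. Agrawal. Finite-sample concentration of the multinomial in relative entropy. \emph{IEEE Trans. Inform. Theory}, 66:6297--6302, 2020.
\bibitem{Altham} P. M. E. Altham. Exact Bayesian analysis of a $2\times2$ contingency table, and Fisher's ``exact'' significance test. \emph{J. Roy. Statist. Soc. B}, 31:261--269, 1969.
\bibitem{BM} J. Besag and D. Mondal. Exact goodness-of-fit tests for Markov chains. \emph{Biometrics}, 69:488--496, 2013.
\bibitem{Billingsley} P. Billingsley. Statistical methods in Markov chains. \emph{Ann. Math. Statist.}, 32:12--40, 1961.
\bibitem{CS} I. Csisz\'ar and P. C. Shields. The consistency of the BIC Markov order estimator. \emph{Ann. Statist.}, 28:1601--1619, 2000.
\bibitem{CH} M. Cs\"org\H{o} and L. Horv\'ath. \emph{Limit Theorems in Change-Point Analysis}. Wiley, 1997.
\bibitem{DE} D. A. Darling and P. Erd\H{o}s. A limit theorem for the maximum of normalized sums of independent random variables. \emph{Duke Math. J.}, 23:143--155, 1956.
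\bibitem{FL} T. Friedrich and L. Levine. Fast simulation of large-scale growth models. arXiv:1006.1003, 2010.
\bibitem{GP} M. Garcin and L. Perot. Asymptotic and finite-sample distributions of one- and two-sample empirical relative entropy. arXiv:2512.16411, 2025.
\bibitem{GL} A. Garivier and F. Leonardi. Context tree selection: a unifying view. \emph{Stochastic Process. Appl.}, 121:2488--2506, 2011.
\bibitem{GR} F. R. Guo and T. S. Richardson. Chernoff-type concentration of empirical probabilities in relative entropy. \emph{IEEE Trans. Inform. Theory}, 67:549--558, 2021.
\bibitem{vH} R. van Handel. On the minimal penalty for Markov order estimation. \emph{Probab. Theory Related Fields}, 150:709--738, 2011.
\bibitem{Harremoes} P. Harremo\"es. Mutual information of contingency tables and related inequalities. arXiv:1402.0092, 2014.
\bibitem{Horvath} L. Horv\'ath. The maximum likelihood method for testing changes in the parameters of normal observations. \emph{Ann. Statist.}, 21:671--680, 1993.
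\bibitem{HS} L. Horv\'ath and M. Serbinowska. Testing for changes in multinomial observations: the Lindisfarne scribes problem. \emph{Scand. J. Statist.}, 22:371--384, 1995.
\bibitem{IM} K. It\^o and H. P. McKean. \emph{Diffusion Processes and their Sample Paths}. Springer, 1965.
\bibitem{KK} E. Kaufmann and W. M. Koolen. Mixture martingales revisited with applications to sequential tests and confidence intervals. \emph{J. Mach. Learn. Res.}, 22, 2021.
\bibitem{KP} J. Kuelbs and W. Philipp. Almost sure invariance principles for partial sums of mixing $B$-valued random variables. \emph{Ann. Probab.}, 8:1003--1036, 1980.
\bibitem{LM} B. Laurent and P. Massart. Adaptive estimation of a quadratic functional by model selection. \emph{Ann. Statist.}, 28:1302--1338, 2000.
\bibitem{MJT} J. Mardia, J. Jiao, E. T\'anczos, R. D. Nowak, and T. Weissman. Concentration inequalities for the empirical distribution of discrete distributions: beyond the method of types. \emph{Inf. Inference}, 9:813--850, 2020.
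\bibitem{MS} R. Miller and D. Siegmund. Maximally selected chi square statistics. \emph{Biometrics}, 38:1011--1016, 1982.
\bibitem{MA} Mixing-agnostic estimation of Markov chains. Preprint, arXiv:2612.27428, 2026.
\bibitem{Polansky} A. M. Polansky. Detecting change-points in Markov chains. \emph{Comput. Statist. Data Anal.}, 51:6013--6026, 2007.
\bibitem{RS} H. Robbins and D. Siegmund. Boundary crossing probabilities for the Wiener process and sample sums. \emph{Ann. Math. Statist.}, 41:1410--1429, 1970.
\bibitem{TW} E. Takimoto and M. K. Warmuth. The last-step minimax algorithm. In \emph{Algorithmic Learning Theory}, Springer, 2000.
\bibitem{Whittle} P. Whittle. Some distribution and moment formulae for the Markov chain. \emph{J. Roy. Statist. Soc. B}, 17:235--242, 1955.
\bibitem{Worsley} K. J. Worsley. The power of likelihood ratio and cumulative sum tests for a change in a binomial probability. \emph{Biometrika}, 70:455--464, 1983.
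\bibitem{ZS} A. M. Zubkov and A. A. Serov. A complete proof of universal inequalities for the distribution function of the binomial law. \emph{Theory Probab. Appl.}, 57:539--544, 2013.
\end{thebibliography}

\appendix

\section{Two lemmas for proving Theorem~\ref{thm:two}}\label{app:lemmas}

In this appendix, $M$ bits containing a proportion $\theta\in(0,1)$ of ones are put in uniformly random order, and $S(m)$ is the sum of the first $m$ bits. We write $m'=M-m$, $K_m=K_m^\theta$, and
\begin{equation}\label{eq:gtwo}
g(m,a)=K_m(u^\flat)+K_{m'}(-u^\flat),\qquad u=a-m\theta.
\end{equation}

\begin{lem}\label{lem:drift}
For $m\geq1$ and $m'\geq3$,
$$\E\big[e^{g(m+1,S(m+1))-g(m,S(m))}\mid\xi_1,\dots,\xi_m\big]\leq1+\frac1{2m+1}+\frac1{2(m'-1)}.$$
\end{lem}

\begin{proof}
Exchanging zeros and ones if necessary, assume that $u=S(m)-m\theta\geq0$. There remain $c=m'\theta-u$ ones and $m'-c=m'\bt+u$ zeros. With $L_0,L_1$ as in~\eqref{eq:forward}, the conditional expectation equals $\theta L_1R_1+\bt L_0R_0$, where
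$$R_1=\frac c{m'\theta}\,e^{K_{m'-1}(-(u+\bt)^\flat)-K_{m'}(-u^\flat)},\qquad R_0=\frac{m'-c}{m'\bt}\,e^{K_{m'-1}(-(u-\theta)^\flat)-K_{m'}(-u^\flat)},$$
and $R_1=0$ if $c=0$.

We have $L_1\geq1\geq L_0$. The first inequality is immediate for $u\leq1$, and the second for $u\leq1+\theta$. In the other cases, they hold because $\ell(a,b)$ is nondecreasing in $a$ and nonincreasing in $b$ on the region $a\geq(a+b)\theta$. It suffices to find $\rho_1\geq R_1$ and $\rho_0\geq R_0$ such that
\begin{equation}\label{eq:goal}
\rho_1\leq1\leq\rho_0,\qquad\theta\rho_1+\bt\rho_0\leq1+\frac1{2(m'-1)}.
\end{equation}
Indeed, $(L_\xi-1)(\rho_\xi-1)\leq0$ then gives $L_\xi R_\xi\leq L_\xi+\rho_\xi-1$, and~\eqref{eq:forward} finishes the proof.

\emph{Case 1: $0\leq u\leq1$.} We take $\rho_0=R_0=1+u/(m'\bt)$. Let $w=(u+\bt)^\flat=\max(u-\theta,0)$, so that $w\leq\min(u,\bt)$. If $w>0$ and $c\geq1$, then $(m'-1)\theta=c+w$. Taylor's formula, equation~\eqref{eq:second} and Jensen's inequality give
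$$K_{m'-1}(-w)\leq\frac1{\bt}\int_0^w\frac{z\,dz}{c+z}\leq\frac1w\int_0^w\frac{z\,dz}{c+z}\leq\frac w{2c+w}\leq\log\Big(1+\frac w{2c}\Big).$$
Hence $m'\theta R_1\leq c+u/2$, which is also true if $w=0$ or $c=0$. With $\rho_1=1-u/(2m'\theta)$, the sum in~\eqref{eq:goal} is $1+u/(2m')$, as required.

In the remaining cases, $u>1$. The corrected counts of the second sample are then the integers $a'=c+1\in[1,m'\theta]$ and $b'=m'-a'=m'\bt+u-1$. Concavity of the logarithm gives $\sqrt{z(z+1)}\leq\iota(z)\leq z+\frac12$. By~\eqref{eq:ratio},
$$R_1=\frac{a'-1}{m'}\,\frac{\iota(m'-1)}{\iota(a'-1)}\leq\Big(1-\frac1{2m'}\Big)\sqrt{1-\frac1{a'}}\leq\Big(1-\frac1{2m'}\Big)\Big(1-\frac1{2m'\theta}\Big)=:\rho_1\leq1.$$

\emph{Case 2: $1<u\leq1+\theta$.} Let $w=u-1$. By~\eqref{eq:second},
$$K_{m'}(-w)\geq\frac{w^2}{2\theta(m'\bt+1)}\geq\frac{\max(w-\theta/2,0)}{m'\bt+1}\geq\log\frac{m'\bt+1+w}{m'\bt+1+\theta/2}.$$
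Since $(u-\theta)^\flat=0$, we may take $\rho_0=1+(1+\theta/2)/(m'\bt)$. The sum in~\eqref{eq:goal} is then $1+\frac1{2m'}+\frac1{4m'^2}\leq1+\frac1{2(m'-1)}$.

\emph{Case 3: $u>1+\theta$.} Now $b'-1>(m'-1)\bt$. Hence $b'\geq2$ and $b'-\frac23\geq(m'-\frac23)\bt$. The identity
$$b'(b'-1)\big(b'+\tfrac56\big)^2-(b'+1)^2\big(b'-\tfrac23\big)^2=\tfrac14b'(b'-1)-\tfrac49$$
has a positive right-hand side, so $(b'+1)/\sqrt{b'(b'-1)}\leq1+\frac3{2(b'-2/3)}$. By~\eqref{eq:ratio},
$$R_0=\frac{b'+1}{m'}\,\frac{\iota(m'-1)}{\iota(b'-1)}\leq\Big(1-\frac1{2m'}\Big)\Big(1+\frac3{2\bt(m'-2/3)}\Big)=:\rho_0,$$
and $\rho_0\geq(1-\frac1{2m'})(1+\frac3{2m'})\geq1$. Finally,
$$\theta\rho_1+\bt\rho_0=1+\frac1{2m'}+\frac1{4m'^2}+\frac1{4m'(m'-2/3)}\leq1+\frac1{2(m'-1)}.\eqno\qedhere$$
\end{proof}

We also need the hypergeometric analogue of the Zubkov--Serov inequality. It is part of a conjecture of Harremo\"es~\cite[Conjecture 3]{Harremoes}, and we include a proof of the case used here. The proof combines Altham's beta representation~\cite{Altham} with a comparison of densities of the kind used in~\cite{ZS,Harremoes}.

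\begin{lem}\label{lem:tail}
Let $a$ be an integer such that $a$, $b=m-a$, $a'=M\theta-a$ and $b'=m'-a'$ are all positive, and such that $u=a-m\theta\geq0$. With $I=K_m(u)+K_{m'}(-u)$,
$$\proba(S(m)>a)\leq1-\Phi(\sqrt{2I}).$$
\end{lem}

\begin{proof}
Take two independent samples of $m$ and $m'$ uniform variables. Let $P$ be the $(a+1)$-th smallest value of the first and $Q$ the $a'$-th smallest value of the second. Then $P<Q$ exactly when more than $a$ of the $a+a'$ smallest pooled values belong to the first sample. Therefore $\proba(S(m)>a)=\proba(\Psi<0)$, where $\Psi=\logit P-\logit Q$. The density of $\Psi$ is
$$f(\psi)\propto\int_{\mathbb R}P^{a+1}(1-P)^bQ^{a'}(1-Q)^{b'+1}dy,\qquad\logit P=y+\psi,\quad\logit Q=y.$$
We write $\E_\psi$ for the conditional expectation given $\Psi=\psi$.

For each $\psi$, there is a unique $z$ such that $(A,B,A',B')=(a+z,b-z,a'-z,b'+z)$ has positive entries and $AB'/(BA')=e^\psi$. Put
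$$h_1=\frac1A+\frac1{B'},\qquad h_2=\frac1B+\frac1{A'},\qquad H(z)=h_1+h_2=\frac{d\psi}{dz}.$$
Let $\gamma(\psi)$ have the sign of $z$ and satisfy
$$\frac{\gamma^2}2=a\log\frac aA+b\log\frac bB+a'\log\frac{a'}{A'}+b'\log\frac{b'}{B'}=z^2\int_0^1sH(sz)\,ds.$$
The last equality holds because the derivative in $z$ of the middle expression is $zH(z)$. The function $\gamma$ is an increasing bijection of $\mathbb R$, with $\gamma\gamma'=z$ and $\gamma(0)=-\sqrt{2I}$. So $f_0=(\Phi\circ\gamma)'$ is a density, proportional to $e^{-\gamma^2/2}\big(\int_0^1sH(sz)ds\big)^{-1/2}$. It suffices to prove that $f/f_0$ is nondecreasing, since this implies $\proba(\Psi<0)\leq\Phi(\gamma(0))$.

For $s\in[0,1]$, we have $s/(a+sz)\leq1/A$ and $s/(b'+sz)\leq1/B'$. Hence $-sH'(sz)\leq h_1H(sz)$, where $h_1$ is evaluated at $z$. Differentiating in $\psi$, we obtain
$$(\log f_0)'\leq-z+\delta_0,\qquad(\log f)'=-z+\delta,$$
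where
$$\delta_0=\frac{h_1}{2(h_1+h_2)}<\frac12,\qquad\delta=A+1-(m+1)\E_\psi P.$$
It remains to show that $\delta\geq\delta_0$.

Let $T=(m+1)P+(m'+1)Q$. Given $\Psi=\psi$, the density of $y$ has logarithmic derivative $a+a'+1-T$ and decays exponentially. Integration by parts gives $\E_\psi T=a+a'+1$ and $\operatorname{Var}_\psi T=\E_\psi[dT/dy]$. By the first identity, the conditional means of $(m+1)P$, $(m+1)(1-P)$, $(m'+1)Q$ and $(m'+1)(1-Q)$ are the positive numbers
$$\mu_1=A+1-\delta,\quad\mu_2=B+\delta,\quad\mu_3=A'+\delta,\quad\mu_4=B'+1-\delta.$$
Let $\kappa$ be the conditional covariance of $(m+1)P$ and $(m'+1)Q$. Both increase with $y$, so
$$0\leq4\kappa\leq\operatorname{Var}_\psi T=\E_\psi\big[(m+1)P(1-P)+(m'+1)Q(1-Q)\big]\leq\mu_1+\mu_4.$$
Taking expectations in $P(1-Q)=e^\psi(1-P)Q$ gives $\mu_1\mu_4-\kappa=e^\psi(\mu_2\mu_3-\kappa)$, and thus
$$\frac{\mu_1\mu_4-(\mu_1+\mu_4)/4}{AB'}\leq\frac{\mu_2\mu_3}{BA'}.$$
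Suppose that $\delta<\delta_0$. The left-hand side equals $1+(\frac34-\delta)h_1+(1-\delta)(\frac12-\delta)/(AB')$, which exceeds $1+(\frac34-\delta_0)h_1$. The right-hand side is at most $(1+\delta_0h_2/2)^2$. Since $\delta_0(h_1+h_2)=h_1/2$, we get $h_1<(\delta_0h_2)^2$.

On the other hand, $h_1\leq2$ if $z\geq0$, and $h_2\leq2$ if $z\leq0$. Therefore $\delta_0h_2\leq\frac12\min(h_1,h_2)\leq\min(h_1/2,1)$, so that $(\delta_0h_2)^2\leq h_1/2$. This contradiction proves the lemma.
\end{proof}

\section{Proof of Theorem~\ref{thm:two}}\label{app:two}

\begin{proof}
Conditioning on $\mathcal G$ fixes the initial state and the summary at time $\tau$. By Lemma~\ref{lem:stack}, this imposes a separate condition on each stack. The stacks therefore remain independent, and the first $M_v$ bits of $v$ are a uniformly random arrangement with a proportion $\widehat\theta_v$ of ones.

We apply Proposition~\ref{pro:max} to these conditional laws, with $V=\mathcal V$ and $y_t=x/2$. The function $g_v$ is given by~\eqref{eq:gtwo}, with $M=M_v$ and $\theta=\widehat\theta_v$, when $m<M_v$, and is zero when $m\geq M_v$. Then $\sum_{v\in\mathcal V}g_v(m_v(t),a_v(t))=\widetilde\Lambda^\flat_{t,n}$.

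We have $|u|\leq1$ when $m=1$ or $m'=1$, so $g_v(m,\cdot)$ vanishes for $m\leq1$ and for $m\geq M_v-1$. Condition (i) thus holds with $\varepsilon_{v,m}=0$ unless $1\leq m\leq M_v-3$. In this range we use Lemma~\ref{lem:drift}, and
$$\sum_m\varepsilon_{v,m}=\sum_{m=1}^{M_v-3}\frac1{2m+1}+\frac12\sum_{j=2}^{M_v-2}\frac1j\leq\log M_v.$$

For (ii), suppose that $S_v^*(m)=a$, with $m<M_v$ and $u=a-m\theta>1$. The four integers
$$a-1=m\theta+u-1,\qquad m-a+1,\qquad M\theta-a+1,\qquad m'\bt+u-1$$
are positive. Lemma~\ref{lem:tail}, applied to $a-1$, gives
$$1-U_v<\proba(S_v(m)\geq a\mid\mathcal G)\leq1-\Phi\big(\sqrt{2g_v(m,a)}\big).$$
The case $u<-1$ is symmetric, and $g_v=0$ otherwise. So (ii) holds with $h(U)=\Phi^{-1}(U)^2/2$. Equation~\eqref{eq:omega} now yields~\eqref{eq:two}, the case $\mathcal V=\emptyset$ being trivial. Inequality~\eqref{eq:main} follows from $|\mathcal V|\leq d$ and $M_v\leq n$.
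\end{proof}

\section{Proof of Theorem~\ref{thm:sharp}}\label{app:sharp}

\begin{proof}
We use two known results, in which $B$ is a standard Brownian motion in $\mathbb R^d$.

\begin{enumerate}
\item[(a)] If $T,x\to\infty$ with $\log(T)(x/2)^{d/2}e^{-x/2}/\Gamma(d/2)\to\beta\in(0,\infty)$, then $\proba(\sup_{1\leq t\leq T}\Vert B_t\Vert^2/t\geq x)\to1-e^{-\beta}$~\cite{DE,Horvath}. In particular, adding $o(1)$ to $x$ does not change the limit, and the supremum is $O_{\proba}(\log\log T)$.
\item[(b)] The partial sums of a bounded, centred, stationary and exponentially strongly mixing sequence in $\mathbb R^d$, with identity limiting covariance, can be coupled with $B$ with an almost sure error $O(t^{1/2-\lambda})$, for some $\lambda>0$~\cite{KP}.
\end{enumerate}

Let $\pi_v>0$ be the stationary probability that $v$ is asked during a transition. The coordinates $(a_v(t)-m_v(t)\theta_v)/(\pi_v\theta_v\bt_v)^{1/2}$ are orthogonal martingales of variance $t$, and they are partial sums of functions of $X_t$. So (b) applies. Moreover, $m_v(t)=\pi_vt+O(t^{2/3})$ almost surely, and
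\begin{equation}\label{eq:taylor}
2K_m^\theta(u)=\frac{u^2}{m\theta\bt}\big(1+O(|u|/m)\big)
\end{equation}
as $u/m\to0$, locally uniformly in $\theta$. With the law of the iterated logarithm for $B$, this gives
\begin{equation}\label{eq:approx}
2\Lambda^\flat_t=\Vert B_t\Vert^2/t+o(1)\qquad\text{almost surely, as }t\to\infty.
\end{equation}
The same holds for $\Lambda_t$, and after any bounded modification of the counts. The oscillation of $\Vert B_t\Vert^2/t$ between consecutive integers tends to zero almost surely. Since $\frac d2\bF_{d+2}(x)\sim(x/2)^{d/2}e^{-x/2}/\Gamma(d/2)$, the one-sample limit follows from (a) with $\beta=\alpha$.

For the two-sample limit, let $\Lambda'_s$ be the uncorrected one-sample statistic of the last $s$ transitions, computed after discarding the last answer to each question. The reversed sequence $X_n,X_{n-1},\dots$ is a stationary, irreducible and aperiodic chain whose law does not depend on $n$, and reversal preserves the limiting covariance. So $\Lambda'_s$ also admits an approximation of the form~\eqref{eq:approx}. The correction decreases each term, and the pooled proportion minimizes the sum of the two relative entropies. Hence
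$$\widetilde\Lambda^\flat_{t,n}\leq\Lambda_t+\Lambda'_{n-t}.$$
Let $J=[\log n,n/\log n]$. By (a) and Brownian scaling, the maxima of $\Lambda_t$ and of $\Lambda'_t$ over $t\in[0,n]\setminus J$ are $O_{\proba}(\log\log\log n)$. Since $\widetilde x_n\sim2\log\log n$, only the splits with $t\in J$ or $n-t\in J$ matter.

We have $\widehat\theta_v-\theta_v=O_{\proba}(n^{-1/2})$. Uniformly in $t\in J$, the deviation $a_v(t)-m_v(t)\theta_v$ is $O_{\proba}(\sqrt{t\log\log n})$, and replacing $\theta_v$ by $\widehat\theta_v$ changes it by $O_{\proba}(\sqrt{t/\log n})$. By~\eqref{eq:taylor}, the term of the first sample changes by $o_{\proba}(1)$, and the term of the second sample is $O_{\proba}(\log\log n/\log n)$. The same argument applies at the other end of the sample. Thus, uniformly in $t\in J$,
$$\widetilde\Lambda^\flat_{t,n}=\Lambda_t+o_{\proba}(1),\qquad\widetilde\Lambda^\flat_{n-t,n}=\Lambda'_t+o_{\proba}(1).$$
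By (a) with $\beta=\alpha/2$, each of $\max_J2\Lambda_t$ and $\max_J2\Lambda'_t$ stays below $\widetilde x_n+o(1)$ with limiting probability $e^{-\alpha/2}$. These maxima depend on the first and last $n/\log n$ transitions, which are asymptotically independent in total variation. The limit is therefore $1-e^{-\alpha}$.
\end{proof}

\section{Proofs of Propositions~\ref{pro:raw} and~\ref{pro:order}}\label{app:raw}

\begin{proof}[Proof of Proposition~\ref{pro:raw}]
Condition on the initial state and take $g_v(m,a)=K^{\theta_v}_m(a-m\theta_v)$ in Proposition~\ref{pro:max}. By~\eqref{eq:ratio} and~\eqref{eq:snml}, (i) holds with $\varepsilon_{v,m}=1/(2m+1)$ for all $m\geq0$. These numbers sum to at most $1+\frac12\log n$ over $m<n$. By Chernoff's inequality, (ii) holds with $h(U)=-\log\min(U,1-U)$, which is $\log2$ plus a standard exponential variable. Equation~\eqref{eq:omega}, with $2d$ degrees of freedom, gives $\omega(d\log2+y)=\bF_{2d+2}(2y)$. This quantity also bounds the first term $e^{-d\log2-y}$.
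\end{proof}

\begin{proof}[Proof of Proposition~\ref{pro:order}]
For $r>r^\star$, view $(Y_t)$ as a chain whose states are the words of length $r$ of positive probability. It has $d\leq k^{r+1}$ free parameters. Let $\Lambda^{(r)}$ be its one-sample statistic, which is zero if $d=0$. If $p_{\min}$ is the smallest positive transition probability, then
$$\mathcal L_r(n)-\mathcal L_{r^\star}(n)\leq\Lambda^{(r)}_{n-r}+r\log(1/p_{\min}).$$

Fix $\epsilon>0$ such that $c>(1+\epsilon)/(k-1)$. Put $\lambda=(1+\epsilon/2)/(1+\epsilon)$ and $n_j=\lceil\exp(e^j)\rceil$. We have $\bF_{2d+2}(2y)\leq(1-\lambda)^{-d-1}e^{-\lambda y}$. By Proposition~\ref{pro:raw}, there is a constant $C$, depending only on $\epsilon$ and $k$, such that
$$\proba\Big(\max_{t\leq n_j}\Lambda_t^{(r)}\geq(1+\epsilon)(j-1)+Ck^r\Big)\leq Ce^{-\epsilon j/2-k^r}$$
for all $j\geq1$ and $r>r^\star$. These bounds are summable in $(j,r)$, and $j-1\leq\log\log n$ for $n\geq n_{j-1}$. By the Borel--Cantelli lemma, almost surely, for all large $n$ and all $r^\star<r<n$,
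$$\mathcal L_r(n)-\mathcal L_{r^\star}(n)\leq(1+\epsilon)\log\log n+C'k^r,$$
where $C'=C+\log(1/p_{\min})$. Since $k^r-k^{r^\star}\geq\max(k-1,k^r/2)$, the right-hand side is eventually smaller than $c(k^r-k^{r^\star})\log\log n$, simultaneously for all these $r$.

For each $r<r^\star$, the ergodic theorem shows that $(\mathcal L_{r^\star}(n)-\mathcal L_r(n))/n$ converges almost surely to the difference between the conditional entropies of orders $r$ and $r^\star$. This difference is positive because $r^\star$ is minimal, whereas the penalties are $o(n)$.
\end{proof}

\end{document}
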